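# Timely-Throughput Optimal Coded Computing under Threshold Decoding: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cloud workers change speed over time, while many requests must be served by a deadline. Yang, Pedarsani and Avestimehr modeled the workers as independent two-state Markov chains with unknown transition probabilities, observed after each round. They showed that their *Lagrange Estimate-and-Allocate (LEA)* strategy maximizes the timely computation throughput. We give a short proof of this theorem in the setting of the original proof, where codes are linear and a round succeeds when the number of returned results reaches the recovery threshold. Like that proof, ours takes the optimal recovery threshold from Yu et al. The main observation is that LEA cannot repeat a suboptimal decision infinitely often, so it is eventually exactly optimal. One second-moment lemma, proved here, then replaces the strong law of large numbers, the ergodic theorem and the coupling of success processes used in the original.

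## 1 Introduction

A master that distributes a computation with a deadline faces a tradeoff. A small load is always returned on time but contributes little. A large load contributes more, but is lost if the worker is slow. Coding the data lets the master tolerate some lost loads, and the recent behavior of the workers suggests where to take the risk.

Yang, Pedarsani and Avestimehr [1] formalized this problem and proposed the LEA strategy. It stores Lagrange-coded data, estimates transition probabilities by empirical frequencies, and gives large loads to the workers most likely to be fast. Their main result [1, Theorem 5.1] is that LEA almost surely attains the best possible long-run fraction of successful rounds.

Our goal is a simpler proof of this result. We work in the same setting: independent Markov workers whose past states are observed, linear codes subject to the threshold bound of [2], and success determined by the recovery threshold. Appendix B shows that the theorem fails without the last convention.

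The proof in [1] derives an explicit formula for the success probability and perturbs it term by term, to show that LEA is eventually $\epsilon$-optimal in each round. It then couples the successes of LEA to a thinned Bernoulli process, applies the strong law and the ergodic theorem, and lets $\epsilon\to0$.

Our main contribution is to remove this approximation argument. Suppose that LEA chooses the same load vector after the same network state infinitely often. The estimates behind that choice are then based on more and more samples, so they converge to the true values. The load vector is optimal for each of these estimates, and hence for their limit. There are finitely many states and load vectors, so LEA makes finitely many mistakes.

To complete the proof, we need two short lemmas. Lemma 4.1 solves the one-round problem by a direct comparison, without an exchange argument. Lemma 4.2 says that observed averages track conditional expectations, and it supplies every almost-sure limit that we use. The proof does not need the success indicators to be independent. It also covers transition probabilities equal to $0$ or $1$, which the proof in [1] excludes.

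### 1.1 Related Prior Work

Two lines of work are relevant: coded computing, and sequential decisions under an unknown model.

**Coded Computing:** Lagrange coding and the optimality of its recovery threshold are due to Yu et al. [2]. The model, the LEA strategy and the theorem are from [1], as is the plan of comparing LEA with a master that knows the transition probabilities. Our Lemma 4.1 reproves the content of [1, Lemmas 4.4 and 4.5] in one step. The same authors later obtained regret bounds in a different, contextual bandit model [3]. We know of no proof of the LEA theorem other than the original.

**Sequential Decisions:** The probabilistic ideas below are classical. Acting on consistent estimates as if they were exact is the estimation-and-control principle of Mandl [4]. Bounding the long-run reward by the best conditional expected reward is the method of Algoet [5]; see also [6]. The fact that greedy choices from a finite set become exactly optimal is familiar in reinforcement learning (see e.g. [7, proof of Corollary 3]). Lemma 4.2 is a form of Dawid's calibration theorem [8], and we prove it by Rajchman's method of passing to perfect squares [9, Section 5.1].

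## 2 System Model

### 2.1 Computation Model

A dataset $X_1,\dots,X_k$ is encoded by a linear code $g$ into $nr\ge k$ chunks, and each of $n$ workers stores $r$ of them. In round $m$, the master receives a polynomial $f_m$ of degree $D$ and must obtain $f_m(X_1),\dots,f_m(X_k)$ within time $d$. It chooses a *load vector* $\ell_m\in\{0,\dots,r\}^n$. Worker $i$ evaluates $f_m$ on $\ell_{m,i}$ of its chunks, and returns the results together once all are finished.

The *recovery threshold* $K(g)$ is the least $K$ such that any $K$ of the $nr$ results suffice for decoding. As in [1, Section 4.1 and Appendix A], a round *succeeds* if and only if at least $K(g)$ results arrive by the deadline. We call this rule *threshold decoding*.

### 2.2 Network Model

In round $m$, worker $i$ is either good ($S_{m,i}=1$) or bad ($S_{m,i}=0$), with known speed $\mu_g$ or $\mu_b<\mu_g$, respectively. The largest loads that it can finish in these states are
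$$\ell_g=\min(\lfloor\mu_gd\rfloor,r),\qquad \ell_b=\min(\lfloor\mu_bd\rfloor,r).$$
Let $Y(\ell,s)$ be the number of results that arrive on time under load vector $\ell$ and network state $s\in\{0,1\}^n$. Worker $i$ contributes $\ell_i$ to it if it can finish that load, and $0$ otherwise.

The workers evolve as independent Markov chains, unaffected by the loads. We write
$$p_i(x)=\mathbb P(S_{m,i}=1\mid S_{m-1,i}=x),\qquad p(s)=\big(p_1(s_1),\dots,p_n(s_n)\big).$$
The values $p_i(x)\in[0,1]$ and the initial distribution are arbitrary. As in [1], the master learns $S_m$ at the end of round $m$. We number rounds from $0$ and omit round $0$ from the throughput, which changes no limit.

Let $P$ be the transition matrix of $(S_m)$. A finite Markov chain almost surely enters a closed communicating class, and each such class carries exactly one stationary distribution [10, Chapter 1]. Let $\pi$ be the stationary distribution of the class entered. If all $p_i(x)$ lie in $(0,1)$, there is only one class and $\pi$ is deterministic.

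### 2.3 Problem Formulation

Let $\mathcal F_m$ be generated by $S_0,\dots,S_m$ and any auxiliary randomness independent of the workers. A *strategy* $\eta$ consists of a code $g$ and $\mathcal F_{m-1}$-measurable load vectors $\ell_m$. We allow competitors of LEA to know the transition probabilities. Let $N_m$ be the indicator that round $m$ succeeds.

**Definition 2.1 (Timely Computation Throughput).** When the limit exists, the throughput of $\eta$ is
$$R(d,\eta)=\lim_{M\to\infty}\frac1M\sum_{m=1}^M N_m .$$
Otherwise we credit $\eta$ with the limit superior.

**Problem Statement.** *Show that LEA attains $R^*(d)=\sup_\eta R(d,\eta)$. Since throughputs are random variables, this is an essential supremum: the least random variable that bounds each $R(d,\eta)$ almost surely.*

## 3 Lagrange Estimate-and-Allocate (LEA) Strategy

This section recalls the strategy of [1].

### 3.1 Data Encoding in LEA

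LEA uses the following code $g^*$ over a sufficiently large field. If $nr\ge kD-1$, it interpolates $X_1,\dots,X_k$ by a polynomial of degree at most $k-1$ and stores its values at $nr$ distinct points. Otherwise, it repeats the $X_j$ as evenly as possible.

Yu et al. [2, Sections IV and V] show that $g^*$ can decode any polynomial of degree $D$ from any
$$K^*=\min\{(k-1)D+1,\; nr-\lfloor nr/k\rfloor+1\}$$
results. They also show that no linear code has a smaller threshold for a nonzero multilinear function of degree $D$. The same bound holds for any polynomial of degree $D$ if decoding is linear and the characteristic is $0$ or greater than $D$.

As in [1, Section 4.1], the competing codes are those subject to this bound. The only coding fact that we use is therefore
$$K(g)\ge K^*=K(g^*).\tag{1}$$

### 3.2 Load Allocation in LEA

For $q\in[0,1]^n$, let $\mathbb P_q$ be the law of a vector $B$ of independent Bernoulli variables with means $q_1,\dots,q_n$. In round $m$, LEA chooses its loads in two phases.

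**(1) Estimation Phase:** Let $\hat p_{m,i}(x)$ be the average of $S_{t,i}$ over the rounds $1\le t<m$ with $S_{t-1,i}=x$. If there are no such rounds, any value in $[0,1]$ may be used. Write $\hat p_m(s)=(\hat p_{m,i}(s_i))_{i\le n}$, and set $q=\hat p_m(S_{m-1})$.

**(2) Allocation Phase:** Relabel the workers so that $q_1\ge\dots\ge q_n$. Choose $j^*\in\{0,\dots,n\}$ to maximize
$$H_j(q)=\mathbb P_q\Big((n-j)\ell_b+\ell_g\sum_{t=1}^jB_t\ge K^*\Big).\tag{2}$$
Give load $\ell_g$ to the first $j^*$ workers and $\ell_b$ to the others. Ties may be broken by any rule based on the past.

Formula (2) is a compact form of [1, (7) and (8)]. The search in [1] omits $j=0$. This makes no difference when $K^*>n\ell_b$, since then $H_0=0$. When $K^*\le n\ell_b$, the choice $j=0$ always succeeds. This is the trivial case set aside in [1, footnote 2], to which the boundary $K^*=n\ell_b$ must also be assigned.

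## 4 Upper Bound on the Timely Computation Throughput

We first treat one round, and then average over rounds.

### 4.1 Optimal Success Probability in One Round

Define
$$F(\ell,q)=\mathbb P_q\big(Y(\ell,B)\ge K^*\big),\qquad v(s)=\max_\ell F(\ell,p(s)).$$
For fixed $\ell$, the function $F(\ell,q)$ is a polynomial in $q$, and hence continuous.

**Lemma 4.1 (Allocation).** *For every $q\in[0,1]^n$, the load vector $\ell^*$ produced by the allocation phase maximizes $F(\cdot,q)$ over all load vectors.*

*Proof.* Order the workers so that $q_1\ge\dots\ge q_n$. Given any $\ell$, let $a_1<\dots<a_j$ be the workers whose load exceeds $\ell_b$. Each of them returns nothing when bad and at most $\ell_g$ results when good. Every other worker returns at most $\ell_b$ results. Hence
$$F(\ell,q)\le\mathbb P_q\Big((n-j)\ell_b+\ell_g\sum_{t=1}^jB_{a_t}\ge K^*\Big)\le H_j(q)\le H_{j^*}(q)\le F(\ell^*,q).$$
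For the second inequality, $a_t\ge t$ gives $q_{a_t}\le q_t$, and raising the means of independent Bernoulli variables cannot decrease an upper tail of their sum. The third inequality is the choice of $j^*$. The fourth holds because, under $\ell^*$, all the results counted in $H_{j^*}$ arrive on time. ∎

### 4.2 From One Round to the Long Run

The next lemma is proved in Appendix A.

**Lemma 4.2 (Averaging).** *Let $Z_m\in[0,1]$ be $\mathcal F_m$-measurable. Let $T\subseteq\{1,2,\dots\}$ be a random set with $\{m\in T\}\in\mathcal F_{m-1}$ for every $m$. Write $T_t$ for its first $t$ elements, or for all of $T$ if it has fewer. Then, almost surely,*
$$\lim_{t\to\infty}\frac1t\sum_{m\in T_t}\big(Z_m-\mathbb E[Z_m\mid\mathcal F_{m-1}]\big)=0 .$$

Call round $m$ a *mistake* if $F(\ell_m,p(S_{m-1}))<v(S_{m-1})$, and put $\rho=\sum_s\pi(s)v(s)$.

**Theorem 4.3.** *In the model of Section 2, with threshold decoding and codes satisfying (1), every strategy has $R(d,\eta)\le\rho$ almost surely. If a strategy uses $g^*$ and almost surely makes finitely many mistakes, then its throughput exists as a limit and equals $\rho$ almost surely.*

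*Proof.* Let $\nu_M$ be the empirical distribution of $S_0,\dots,S_{M-1}$. For each state $s$, apply Lemma 4.2 to $Z_m=\mathbf 1\{S_m=s\}$, with $T$ the set of all rounds. The average of $Z_1,\dots,Z_M$ is within $1/M$ of $\nu_M(s)$, and the average of their conditional expectations is $(\nu_MP)(s)$. Thus $\nu_M-\nu_MP\to0$ almost surely. Every limit point of $\nu_M$ is therefore stationary, and it is supported on the closed class that the chain enters. So $\nu_M\to\pi$.

Next take $Z_m=\mathbf 1\{Y(\ell_m,S_m)\ge K^*\}$. By (1), $N_m\le Z_m$, with equality for $g^*$. Given $\mathcal F_{m-1}$, the vector $\ell_m$ is fixed and $S_m$ has law $\mathbb P_{p(S_{m-1})}$. Lemma 4.2 now gives, almost surely,
$$\frac1M\sum_{m=1}^MN_m\le\frac1M\sum_{m=1}^MF(\ell_m,p(S_{m-1}))+o(1)\le\sum_s\nu_M(s)v(s)+o(1).$$
The right side tends to $\rho$. The first inequality is an equality for $g^*$. The second is an equality, up to $o(1)$, if there are finitely many mistakes. ∎

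## 5 Optimality of LEA

**Theorem 5.1.** *In the model of Section 2, with threshold decoding and codes satisfying (1), LEA almost surely makes finitely many mistakes. Its throughput exists as a limit, and*
$$R_{\mathrm{LEA}}(d)=R^*(d)=\sum_s\pi(s)v(s)\quad\text{almost surely}.$$

*Proof.* For each worker $i$ and each $x\in\{0,1\}$, apply Lemma 4.2 with $Z_m=S_{m,i}$ and $T=\{m:S_{m-1,i}=x\}$. For $m\in T$, the conditional expectation of $Z_m$ is $p_i(x)$. Hence, almost surely, for all $i$ and $x$,
$$\text{worker } i \text{ is in state } x \text{ infinitely often}\quad\Longrightarrow\quad\hat p_{m,i}(x)\to p_i(x).\tag{3}$$

Fix an outcome on which (3) holds. Suppose that $(S_{m-1},\ell_m)$ equals some pair $(s,\ell)$ for infinitely many $m$. Then each worker $i$ is in state $s_i$ infinitely often, so $\hat p_m(s)\to p(s)$. In each of these rounds, Lemma 4.1 gives
$$F(\ell,\hat p_m(s))\ge F(\ell',\hat p_m(s))\quad\text{for every load vector }\ell'.$$
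Passing to the limit along these rounds, we get $F(\ell,p(s))=v(s)$.

Thus a pair that constitutes a mistake occurs only finitely often. There are finitely many pairs, so LEA makes finitely many mistakes. By Theorem 4.3, its throughput is $\rho$, and no strategy exceeds $\rho$. ∎

## 6 Conclusion

Under threshold decoding and the coding bound (1), LEA is optimal because its allocation is best for its current estimates, and any decision that recurs forever is based on estimates that converge. The number of possible decisions is finite, so no error has to be quantified and no auxiliary success process has to be constructed. The argument relies on the master observing every worker after each round. With partial observations, the estimates could depend on the loads chosen, and a further argument would be needed.

## Appendix

### A Proof of Lemma 4.2

Fix $t$, and put
$$\Delta_m=\mathbf 1\{m\in T_t\}\big(Z_m-\mathbb E[Z_m\mid\mathcal F_{m-1}]\big),\qquad W_t=\sum_m\Delta_m .$$
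The event $\{m\in T_t\}$ is determined by $T\cap\{1,\dots,m\}$, so it lies in $\mathcal F_{m-1}$. Hence $\mathbb E[\Delta_m\mid\mathcal F_{m-1}]=0$, and the $\Delta_m$ are orthogonal. At most $t$ of them are nonzero, and each has absolute value at most $1$. We may therefore expand the square to get
$$\mathbb E[W_t^2]=\mathbb E\sum_m\Delta_m^2\le t.$$
It follows that $\mathbb E\sum_{u\ge1}(W_{u^2}/u^2)^2\le\sum_{u\ge1}u^{-2}<\infty$, so $W_{u^2}/u^2\to0$ almost surely. For $u^2\le t<(u+1)^2$ we have $|W_t-W_{u^2}|\le2u$. Thus $W_t/t\to0$ almost surely. ∎

### B The Role of Threshold Decoding

This appendix is not used in the proof. Section 2.1 of [1] describes success as receiving any decodable set, whereas the analysis there uses threshold decoding. Under the broader reading, LEA need not be optimal.

Take $n=r=k=2$, $f_m(x)=x^2$ over $\mathbb R$, $d=1$, $\mu_b=1$ and $\mu_g=2$, and let all transition probabilities be $1/2$. Then $K^*=3$, and LEA as specified in [1] always gives load $2$ to some worker. Both workers are bad in a quarter of the rounds, and in those rounds at most one result arrives. A single result $(aX_1+bX_2)^2$ cannot distinguish the zero dataset from a nonzero one with $aX_1+bX_2=0$. So LEA has throughput at most $3/4$, whatever decoder it uses.

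Now let worker $i$ store two copies of $X_i$, and assign the loads $(1,1)$. The master receives $X_1^2$ and $X_2^2$ in every round, although this code also has recovery threshold $3$. Its throughput under the broader reading is $1$.
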